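# Polylogarithmically Many Strategies Suffice: Learning Arbitrary Attacker Populations in Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single quantal response attacker can be learned from three defender strategies. Real defenders face a population of attackers with different preferences, which has infinitely many parameters. We prove that a few strategies still suffice. With $n$ targets and any fixed accuracy, polynomially many attacks on each of $\mathrm{polylog}(n)$ strategies determine the population's response to *every* strategy, and hence a near-optimal defense. The distribution of preferences is arbitrary. The strategies are drawn in advance and can be kept arbitrarily close to the one already in use. We also show that $\Omega(\log n)$ such strategies are necessary, and that a deterministic choice needs $\Omega(n)$. The proof rests on a general theorem: every tensor of fixed order and bounded $\ell_1$ norm can be recovered in cut norm from polylogarithmically many non-adaptive gradient queries.

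## 1 Introduction

In a Stackelberg security game, a defender commits to a randomized patrol plan and attackers respond to it. In domains such as wildlife protection, attacks are plentiful but changes of plan are rare, because each plan must stay in place until the attackers have adjusted. The number of distinct strategies is therefore a resource in its own right. Haghtalab et al. [2016] showed how little of it can be needed: three strategies reveal how a logit attacker with linear utilities would respond to all others.

Their argument requires identical attackers, so that log-ratios of attack frequencies are linear in the unknowns. Poachers, however, differ in where they live and what they hunt, and applied models treat them as a population [Yang et al., 2014]. For a population, even the first-order effect of patrols, namely where the attacks displaced from each target go, has $\Theta(n^2)$ degrees of freedom. Higher-order effects have many more. A strategy reveals only $n$ numbers, which suggests that learning from a few strategies is an artifact of homogeneity. We show that it is not.

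### 1.1 Our Results

Our main result (Theorem 3.1) applies to any distribution of attackers, each with their own values for the targets and their own sensitivity to patrols. For any fixed accuracy, $\mathrm{polylog}(n)$ random strategies suffice to predict the attack distribution under all strategies simultaneously. There is no bound on the number of types, no sparsity or separation assumption, and no lower bound on attack probabilities.

Our second result (Theorem 3.2) drives the first and does not involve games. It recovers a multilinear form uniformly over the cube from polylogarithmically many gradient evaluations, all chosen in advance.

Finally, Theorem 4.1 marks the limits of the phenomenon. No constant can replace the number three, randomization is essential, and patrols must have some deterrent effect at every target.

These results concern information only. The exponents depend on the accuracy and are large, and our estimator is not computationally efficient.

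### 1.2 Related Work

The closest work is that of Haghtalab et al. [2016], whose goal of uniform prediction we adopt. Wu et al. [2022] study a single quantal follower in general Stackelberg games. Sinha et al. [2016] allow richer responses, but predict well only on the distribution of strategies that produced the data.

In choice modeling, logarithmically many experiments are known to suffice under structural assumptions. Li et al. [2015] assume sparse cross-price effects, and Yu et al. [2026] identify the nests of a nested logit model. Chierichetti et al. [2018] learn a mixture of two logits from $O(n)$ adaptive or $O(n^2)$ non-adaptive small assortments. Fox et al. [2012] identify mixed logit models through their derivatives at one point. We also start from these derivatives, but measuring them directly takes polynomially many strategies. We know of no earlier sublinear bound for arbitrary mixtures.

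For matrices, Jambulapati et al. [2023] recover spectral approximations of graph Laplacians by an adaptive iterative method. Theorem 3.2 uses a weaker norm, but is non-adaptive and covers signed tensors of every order.

We borrow several techniques:

- Lemma 3.3 adapts precision sampling and max-stability [Andoni et al., 2011; Andoni, 2017].
- Simulating adaptivity with fresh sketches of all neighborhoods is due to Ahn et al. [2012].
- Lemma 3.7 follows the subsampling arguments for constraint satisfaction [Goldreich et al., 1998; Barak et al., 2011; Bernasconi et al., 2026], with codegree conditions like those for hypergraph containers [Balogh et al., 2015; Saxton and Thomason, 2015].
- Turning distinguishers into an approximation follows Trevisan et al. [2009] and Hardt and Rothblum [2010].

Our main new step is an induction on the order of the tensor. Near the smallest sampling rate that the codegrees allow, one coordinate becomes almost a function of another and can be eliminated.

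## 2 Preliminaries

There are $n\ge4$ targets. A defender strategy is a vector $\mathbf p\in\mathcal P\subseteq[0,1]^n$ of coverage probabilities. Fix $L\ge1$. An attacker of *type* $(w,\mathbf c)$ has utility
$$u_t(p_t)=c_t-w\,b_t\,p_t$$
for target $t$. The sensitivity $w$ lies in $[0,L]$. The values $c_t\in\mathbb R\cup\{-\infty\}$ are arbitrary, provided one of them is finite. The vector $\mathbf b\in[1/L,1]^n$, shared by all types, describes how effective patrols are at each target.

A *population* is any probability distribution $\mu$ over types. Attacks under $\mathbf p$ are independent draws from
$$D^{\mathbf p}(t)=\mathbb E_{(w,\mathbf c)\sim\mu}\left[\frac{\exp(u_t(p_t))}{\sum_{t'}\exp(u_{t'}(p_{t'}))}\right].$$
The defender knows $L$ but neither $\mu$ nor $\mathbf b$, and never observes types. A single type gives the linear model of Haghtalab et al., with slopes anywhere in $[-L,-1]$. Taking $\mathbf b=\mathbf 1$ gives arbitrary mixtures of the generalized subjective utility quantal response attackers of Sinha et al.

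A predictor $\hat D$ *uniformly learns* $D$ within $\epsilon$ if $\|\hat D^{\mathbf p}-D^{\mathbf p}\|_1\le\epsilon$ for all $\mathbf p\in[0,1]^n$.

We describe tensors in the language of hypergraphs. Let the *parts* $V_1,\dots,V_k$ be disjoint copies of $[n]$, with union $V$. An *edge* $e$ consists of one vertex $e_j$ from each part, and a *face* is a nonempty subset of an edge. A tensor $X$ of order $k$ is a real function on edges. For a face $f$ and a function $z$ on vertices, write
$$X(f)=\sum_{e\supseteq f}X(e),\qquad z(f)=\prod_{v\in f}z_v,\qquad \langle X,z\rangle=\sum_eX(e)z(e).$$
A function defined on only some parts is extended by $1$. Products are entrywise, so $(Xz)(e)=X(e)z(e)$. We write $X^+$ for the positive part, and $\log$ has base two. The *cut norm* is
$$\|X\|_\square=\max_{z\in[-1,1]^V}\langle X,z\rangle\le\|X\|_1,$$
and the maximum is attained at a sign vector.

Put $\nabla_jX=(X(v))_{v\in V_j}$. A *gradient query* is a pair $(j,z)$ with $z\in[0,1]^{V\setminus V_j}$. Its answer is $\nabla_j(Xz)$.

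## 3 Theoretical Results

Section 3.1 states the main theorem and reduces it to a theorem about tensors. Section 3.2 learns tensors using stronger, adaptive measurements, and Section 3.3 simulates those measurements non-adaptively. Section 3.4 draws the consequence for the defender.

### 3.1 Arbitrary Populations

Let $\mathbf q$ be the strategy in use. We only lower its coverage probabilities, by at most $\alpha$. This is feasible whenever a patrol may skip targets.

**Theorem 3.1.** *For every $L\ge1$ and $\epsilon>0$ there is a constant $C$ such that the following holds. For all $n$, all $\alpha,\delta\in(0,1/2]$ and all $\mathbf q\in[\alpha,1]^n$, there are an estimator and a random list of at most*
$$(\log n)^C\log(1/\delta)$$
*strategies in $\prod_t[q_t-\alpha,q_t]$, drawn before any attack is seen, with this guarantee. For every $\mu$ and $\mathbf b$, given $(n/\alpha)^C$ attacks on each listed strategy, the estimator uniformly learns $D$ within $\epsilon$ with probability at least $1-\delta$.*

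The idea is that $D$ is close to a polynomial of bounded degree, whose coefficient tensors have bounded $\ell_1$ norm. We cannot recover their entries, but uniform prediction needs only their cut norms to be matched. Up to the scaling $\mathbf b$ these tensors are symmetric, so attack frequencies give gradients with respect to every part. The next theorem then applies. Its last sentence accommodates the unknown scaling.

**Theorem 3.2.** *For every $k$ there is a constant $C$ such that, for $\gamma\in(0,1/2]$, there are a decoder and a random list of at most $(\gamma^{-1}\log n)^C$ gradient queries with this guarantee. Let $A$ be any tensor of order $k$ with $\|A\|_1\le1$. Given each entry of each answer within $(\gamma/n)^C$, the decoder returns $\hat A$ satisfying $\|A-\hat A\|_\square\le\gamma$ with probability at least $1-\gamma$.*

*The same holds if each query $(j,z)$ is answered from a tensor $A_j$ with $\|A_j\|_1\le1$, provided the decoder knows $[0,1]$-valued tensors $\chi_j$, independent of the list, with $\|A_j\chi_j-A\|_1\le(\gamma/\log n)^C$.*

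We need two more tools. The first is a sketch that does not depend on the statistic it will be used to estimate.

**Lemma 3.3.** *Fix $k\ge0$. For $\eta,\delta\in(0,1/2]$ there is a random list of $(\eta^{-1}\log n)^{O(1)}\log(1/\delta)$ vectors $z\in[0,(n/\eta)^{O(1)}]^V$ with the following property. Let $Y$ be any tensor of order $k$, and let $\phi$ be a known $[0,1]$-valued tensor. Given the numbers $\langle Y,z\rangle$ within $\tau$, one can estimate*
$$F(Y)=\sum_e\phi(e)Y^+(e)$$
*within $\eta\|Y\|_1+\tau$, with probability at least $1-\delta$.*

*Proof.* Our estimator will be 1-Lipschitz in the maximum norm of its input, so take $\tau=0$. We may assume $\eta\le1/16$. We induct on $k$, the case $k=0$ being trivial.

Let $Y_1,\dots,Y_n$ be the slices along the first part, and write $F(Y)=\sum_iF_i(Y_i)$. Each $F_i$ is positively homogeneous and 1-Lipschitz in $\ell_1$.

A *trial* draws independent standard exponentials $\mathcal E_i$ and sets $\omega_i=\min(1/\mathcal E_i,n/\eta)$. The variable $\max_iF_i(Y_i)/\mathcal E_i$ is distributed as $F(Y)/\mathcal E_1$. Put $Q=(1+\ln(n/\eta))/\eta$, so that $\mathbb E\omega_i\le\eta Q$. With probability at least $1-2\eta$, no $\omega_i$ is truncated and $\sum_i\omega_i\|Y_i\|_1\le Q\|Y\|_1$. Suppose this happens.

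Hash $[n]$ randomly into $\lceil20Q/\eta\rceil$ buckets. Apply the inductive sketch, with accuracy $\eta/(2Q)$ and failure probability $1/10$, to the sum of $\omega_iY_i$ over each bucket. All numbers required have the form $\langle Y,z\rangle$. For a fixed $i$, the other terms in its bucket have total norm at most $\eta\|Y\|_1/2$ with probability at least $9/10$. Estimating $F_i$ on that bucket therefore gives $\omega_iF_i(Y_i)$ within $\eta\|Y\|_1$ with probability at least $4/5$. Medians over $O(\log(n/\eta))$ repetitions make this true for all $i$ with probability $1-\eta$. The trial returns the largest of these $n$ estimates.

A trial is thus within $\eta\|Y\|_1$ of a copy of $F(Y)/\mathcal E_1$, except with probability $3\eta$. Take the median of $O(\eta^{-2}\log(1/\delta))$ trials. With probability $1-\delta$ it lies, up to $\eta\|Y\|_1$, between the $(\frac12\pm4\eta)$-quantiles of $F(Y)/\mathcal E_1$. These equal $(1+O(\eta))F(Y)/\ln2$. Multiply by $\ln2$ and rescale $\eta$. □

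The second tool extrapolates from $\mathbf q$ to the whole cube. Let $\pi$ be a type's attack distribution under $\mathbf q$. Let $\kappa_k(\pi)$ be the $k$th derivative at $0$ of $\mathbf y\mapsto\ln\sum_t\pi_t\exp(y_t)$, and define the symmetric tensor
$$T_k=\mathbb E[w^{k-1}\kappa_k(\pi)]/(k-1)!.$$
For small $\zeta$,
$$D^{\mathbf q-\zeta\mathbf x}=\sum_{k\ge1}\zeta^{k-1}\,T_k(\cdot,\mathbf{bx},\dots,\mathbf{bx}).\tag{1}$$
The moment-cumulant formula gives
$$\kappa_k(\pi)=\sum_\Pi(-1)^{|\Pi|-1}(|\Pi|-1)!\;\pi^\Pi.\tag{2}$$
Here $\Pi$ ranges over partitions of $[k]$, and $\pi^\Pi$ is the law of a $k$-tuple that uses one independent draw from $\pi$ for each block. In particular, $\|T_k\|_1$ is bounded in terms of $k$ and $L$.

**Lemma 3.4.** *There are $K$ and $\lambda_1,\dots,\lambda_K$, depending only on $L$ and $\epsilon$, such that for all $\mathbf x\in[-1,1]^n$,*
$$\Big\|D^{\mathbf q-\mathbf x}-\sum_{k\le K}\lambda_kT_k(\cdot,\mathbf{bx},\dots,\mathbf{bx})\Big\|_1\le\epsilon/6.$$

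*Proof.* We use the classical method of continuation by a conformal map. For a sign vector $\mathbf y$, let $g(\zeta)=\sum_ty_tD^{\mathbf q-\zeta\mathbf x}(t)$. On the strip $|\mathrm{Im}\,\zeta|<1/L$, every number $\exp(\zeta wb_tx_t)$ has argument in $(-1,1)$. Hence $g$ is analytic there, with $|g|\le1/\cos1<2$.

The map $\Phi=\frac4{\pi L}\mathrm{artanh}$ sends the unit disc to the strip, fixes $0$, and sends $z_0=\tanh(\pi L/4)$ to $1$. (In these two formulas $\pi$ is the usual constant.) The Taylor coefficients of $g\circ\Phi$ have modulus at most $2$. Its first $K$ terms at $z_0$ therefore approximate $g(1)$ within $2z_0^K/(1-z_0)$. Their sum is a fixed linear combination of the first $K$ Taylor coefficients of $g$, which are given by (1). Choose $K$ large and maximize over $\mathbf y$. □

*Proof of Theorem 3.1.* Implied constants depend on $L$ and $\epsilon$. We obtain error $\epsilon/3$ with probability $9/10$. The theorem then follows by running $O(\log(1/\delta))$ independent copies and choosing a predictor that is within $2\epsilon/3$ of more than half of them.

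*Step 1: gradients from attacks.* Fix $k\le K$ and put $A_j(e)=T_k(e)\prod_{i\ne j}b_{e_i}$. Consider a query $(j,z)$, and let $\mathbf z_i$ be the restriction of $z$ to $V_i$. By (1) and the symmetry of $T_k$,
$$\nabla_j(A_jz)=\frac1{(k-1)!\,h^{k-1}}\sum_{S\subseteq[k]\setminus\{j\}}(-1)^{k-1-|S|}\,D^{\mathbf q-h\sum_{i\in S}\mathbf z_i}+O(h).$$
The error bound holds in $\ell_1$, because (2) bounds the next derivative at every base point. Take $h=(\alpha/n)^{O(1)}\le\alpha/K$. By Hoeffding's inequality, we can answer any $(\log n)^{O(1)}$ such queries to any fixed inverse-polynomial accuracy, with high probability. Each query uses $2^{k-1}$ strategies in the required box and $(n/\alpha)^{O(1)}$ attacks on each. In particular, we obtain $T_1=D^{\mathbf q}$.

*Step 2: compensating for $\mathbf b$.* The matrix $T_2=\mathbb E[w(\mathrm{diag}\,\pi-\pi\pi^\top)]$ satisfies $T_2\mathbf 1=0$ and
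$$\mathbf r^\top T_2\mathbf r=\tfrac12\,\mathbb E\Big[w\sum_{t,t'}\pi_t\pi_{t'}(r_t-r_{t'})^2\Big].\tag{3}$$
Let $\eta=(\log n)^{-O(1)}$ be small. We find $\theta\in[1/L,1]^n$ for which $\mathbf r=\mathbf b\theta$ makes (3) at most $O(\eta)$.

Row $t$ of $T_2$ has $\ell_1$ norm at most $2LD^{\mathbf q}(t)$. So we know upper bounds $\nu_t\ge1/n$ on the row norms, with $\sum_t\nu_t=O(1)$. Apply Lemma 3.3 to the rows of $\pm T_2\mathrm{diag}(\mathbf b)$, using the same list for all rows. For any given $\theta$, this estimates $\mathbf g=T_2(\mathbf b\theta)$ with $|\hat g_t-g_t|=O(\eta\nu_t)$ for every $t$.

Run $R=\lceil\eta^{-2}\rceil$ steps of the update $\theta_t\leftarrow\theta_t-\eta\hat g_t/\nu_t$, clipped to $[1/L,1]$. Each step uses its own sketch, and all sketches are drawn in advance. Let $\theta_t^*=1/(Lb_t)\in[1/L,1]$. Telescoping $(\theta_t-\theta_t^*)^2$ gives
$$\sum_{\text{steps}}g_t(\theta_t-\theta_t^*)=O(\nu_t/\eta+R\eta\nu_t)=O(R\eta\nu_t).$$
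Since $T_2\mathbf 1=0$, we have $\mathbf r^\top T_2\mathbf r=\sum_tb_tg_t(\theta_t-\theta_t^*)$. So (3) averages $O(\eta)$ over the steps. By convexity, the average iterate is the desired $\theta$.

*Step 3: decoding.* For $2\le k\le K$, put $A(e)=T_k(e)\prod_{i\ne1}r_{e_i}$ and $\chi_j(e)=\prod_{i\ne j}\theta_{e_i}$. Under each $\pi^\Pi$, the coordinates $e_1$ and $e_j$ are either equal or independent. By (2), (3) and Cauchy–Schwarz,
$$\|A_j\chi_j-A\|_1\le\sum_e|T_k(e)|\,|r_{e_1}-r_{e_j}|=O(\sqrt\eta).$$
After scaling by a constant, Theorem 3.2 applies, with queries drawn independently of Step 2. It recovers $A$ in cut norm to any desired constant accuracy and confidence. Finally,
$$T_k(\cdot,\mathbf{bx},\dots,\mathbf{bx})=A(\cdot,\mathbf x/\theta,\dots,\mathbf x/\theta).$$
Replacing $A$ by $\hat A$ changes the right side by at most $L^{k-1}\|A-\hat A\|_\square$ in $\ell_1$, for every $\mathbf x\in[-1,1]^n$. Lemma 3.4 with $\mathbf x=\mathbf q-\mathbf p$ completes the proof. □

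### 3.2 Learning a Tensor from Masked Measurements

In this section and the next, implied constants depend only on $k$. Let $X\ge0$ be a hidden tensor of order $k$. We allow two adaptive operations.

- **Mask.** Name a part $V_j$ and probabilities $\rho_v\in[1/n,1]$ for $v\in V_j$. Receive fresh independent variables $a_v$, equal to $1/\rho_v$ with probability $\rho_v$ and to $0$ otherwise.
- **Measure.** Name a part $V_j$, a $[-1,1]$-valued tensor $\phi$, and a product $a$ of at most $k^2$ distinct masks drawn so far. Receive $\nabla_j(Xa\phi)$ with $\ell_1$ error at most $\eta$. The error may depend arbitrarily on the past.

**Proposition 3.5.** *For $\gamma\in(0,1/2]$ there is $P=(\gamma^{-1}\log n)^{O(1)}$ such that $P$ operations with $\eta\le1/P$ suffice to compute $\hat X$ with $\mathbb E\|X-\hat X\|_\square\le\gamma(1+\|X\|_1)$.*

For intuition, consider a $d$-regular graph, and keep each vertex with probability somewhat above $1/d$. The sample is dense enough to reflect the cuts of the graph. It is also sparse enough that every surviving vertex can list its neighbors. In a hypergraph, the corresponding rate lets us list the possibilities for one coordinate given another, which lowers the order. Different edges call for different rates, so we first separate them.

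*Normalization.* Let $k\ge2$. Measure $\|X\|_1$, and divide $X$ by the larger of $1$ and the estimate plus $\eta$. It then suffices to achieve expected error $\gamma$ when $\|X\|_1\le1$.

Measure each $\nabla_jX$. Let $d_v$ be $1/n$ plus twice the positive part of the estimate of $X(v)$. Then $\sum_{v\in V_j}d_v\le4$. We condition on these numbers. Call $v$ *underestimated* if $X(v)>d_v$. Edges containing such a vertex have total mass at most $2k\eta$.

*Scales.* Define
$$\sigma(e)=\max_{f\subseteq e,\ |f|\ge2}\big(X(f)/d(f)\big)^{1/(|f|-1)}.$$
For each power of two $s\in[\gamma/128,2n]$, set
$$\psi_s(e)=\big(1-|\log(\sigma(e)/s)|\big)^+,$$
except that $\psi_s(e)=0$ if $e$ has an underestimated vertex. Every other edge has $\sigma(e)\le n$, and has $\sum_s\psi_s(e)=1$ unless $\sigma(e)<\gamma/64$. Considering the face $\{e_1,e_2\}$ shows that edges with $\sigma(e)<\gamma/64$ have total mass at most $\gamma/4$. Thus $\|X-\sum_sX\psi_s\|_1\le\gamma/2$ for small $\eta$.

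Fix one of the $O(\log(n/\gamma))$ scales $s$, and write $\psi=\psi_s$. By construction,
$$X(f)\le(2s)^{|f|-1}d(f)\quad\text{whenever }f\subseteq e\text{ and }\psi(e)>0.\tag{4}$$
Hence $X\psi$ belongs to the known convex set
$$\mathcal K=\{Z\ge0:\ \|Z\|_1\le1,\ Z(f)\le(2s)^{|f|-1}d(f)\text{ for every face }f\}.$$

Let $B\ge128/\gamma$ be a parameter, and put $M=Bs\ge1$. A mask of *budget* $M$ uses $\rho_v=\min(1,Md_v)$. It satisfies
$$\mathbb Ea_v=1,\qquad\mathrm{Var}(a_v)\le\frac1{Md_v},\qquad a_vd_v\ge\frac1M\ \text{ if }a_v\ne0.\tag{5}$$
Throughout, $\eta$ is a sufficiently small inverse power of $B\log n$.

We do not know $\psi$. The next lemma computes it on a sample and supplies the short lists.

**Lemma 3.6.** *Let $a$ be a product of independent budget-$M$ masks, one on each part, except that one part may be unmasked. With $(B\log n)^{O(1)}$ measurements we can compute a $[0,1]$-valued $\hat\psi$ such that*
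$$\mathbb E\|Xa(\hat\psi-\psi)\|_1=O(1/B).$$
*We also obtain, for each vertex, a list of $O(B^{k+1})$ other vertices. Every edge with $\hat\psi(e)>0$ contains some vertex together with a member of its list.*

*Proof.* Put $\beta=(2B)^{-k-2}$ and $\tilde d_v=a_vd_v$. Define the *load*
$$\Lambda_v=\sum_{f\ni v}X(f)a(f)\ \ge\ (Xa)(v).$$

*Measurements.* For $S\subseteq[k]$, let $Y_S$ be $X$ times the masks on the parts in $S$, and let $e_S=\{e_i:i\in S\}$. Then $Y_S(e_S)=X(e_S)a(e_S)$. Fix $N=O(\beta^{-2}\log n)$ sign functions $g_i$ on faces such that
$$\Big|\frac1N\sum_ig_i(f)g_i(f')\Big|\le\beta\quad\text{for all }f\ne f'.$$
They exist by Hoeffding's inequality. For all $S$, $j\in S$ and $i\le N$, measure $\nabla_jY_S$ and $\nabla_j(Y_S\phi_i)$, where $\phi_i(e)=g_i(e_S)$.

Let $\xi_v$ be the total absolute error at $v$ in these measurements, so $\sum_v\xi_v=O(N\eta)$. Summing the first kind of measurement over $S$ gives an estimate $\hat\Lambda_v$ within $\xi_v$ of $\Lambda_v$. For each face $f\ni v$, averaging the second kind against $g_i(f)$ gives an estimate $y_v(f)$ with
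$$|y_v(f)-X(f)a(f)|\le\beta\Lambda_v+\xi_v.$$

Call $f$ *heavy at $v$* if $y_v(f)\ge(2B)^{-k}\tilde d_v$. *Discard* $v$ if $a_v=0$, if $\hat\Lambda_v>B\tilde d_v$, or if more than $2(2B)^{k+1}$ faces are heavy at $v$.

For the analysis, call a vertex with $a_v>0$ *clean* if $\xi_v\le\beta\tilde d_v$. A clean vertex with $\hat\Lambda_v\le B\tilde d_v$ has $\Lambda_v\le(B+1)\tilde d_v$, and so
$$|y_v(f)-X(f)a(f)|\le(2B)^{-k-1}\tilde d_v.\tag{6}$$
Each of its heavy faces contributes at least $\frac12(2B)^{-k}\tilde d_v$ to its load. Such a vertex is therefore not discarded.

*Definition of $\hat\psi$.* For $|f|\ge2$, let $r(f)=X(f)/(s^{|f|-1}d(f))$. On edges without an underestimated vertex, $\psi(e)$ equals
$$\Psi_e(r)=\Big(1-\Big|\max_{f\subseteq e,\ |f|\ge2}\frac{\log r(f)}{|f|-1}\Big|\Big)^+.$$
Raising all smaller values of $r$ to $2^{-k}$ does not change $\Psi_e$. Hence $\Psi_e$ is $O(1)$-Lipschitz in the maximum norm.

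Root each face at its vertex in the unmasked part, if it has one, and arbitrarily otherwise. If $f$ has root $v$ and $a(f)>0$, put
$$\hat r(f)=\frac{y_v(f)^+}{s^{|f|-1}\tilde d(f)}.$$
By (5), the denominator is at least $B^{-k}\tilde d_v$. Set $\hat\psi(e)=0$ if $e$ has a discarded vertex, and $\hat\psi(e)=\Psi_e(\hat r)$ otherwise.

If $\hat\psi(e)>0$, then some $f\subseteq e$ with $|f|\ge2$ has $\hat r(f)\ge2^{-k}$. That face is heavy at its root. So the list of an undiscarded vertex can consist of the other vertices of its heavy faces.

*Error.* Assign each edge with $a(e)>0$ to the first case that applies.

1. *It has an underestimated vertex.* These edges have expected $Xa$-mass at most $2k\eta$.
2. *It has an unclean vertex with $\Lambda_v\le B\tilde d_v+\xi_v$.* Then $\Lambda_v\le(B/\beta+1)\xi_v$. These edges have $Xa$-mass $O(BN\eta/\beta)$.
3. *It has no discarded vertex.* Since case 2 fails, all its vertices are clean. By (6), $|\hat r(f)-r(f)|\le1/B$ on its faces, so $|\hat\psi(e)-\psi(e)|=O(1/B)$.
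4. *It has a discarded vertex $v$.* Whether or not $v$ is clean, $\Lambda_v>B\tilde d_v/2$.

The expected error from case 4 is at most
$$\sum_eX(e)\psi(e)\sum_{v\in e}\Pr\big[\Lambda_v>B\tilde d_v/2\ \big|\ a(e)>0\big].$$
Given $a(e)>0$, the mean of $a_u$ is at most $1+1/(Md_u)$ for $u\in e$, and is $1$ otherwise. Expanding the products and using (4), we get for $\psi(e)>0$ that
$$\mathbb E\big[\Lambda_v/a_v\ \big|\ a(e)>0\big]\le2^k\sum_{f:\ v\in f\subseteq e}X(f)\prod_{u\in f\setminus\{v\}}\frac1{Md_u}\le4^kd_v.$$
By Markov's inequality, case 4 also contributes $O(1/B)$. □

The next lemma lets us carry a sign vector found on a sample back to the full tensor, one part at a time.

**Lemma 3.7.** *Let $\Delta$ be a difference of two members of $\mathcal K$, and fix $j$. Take independent budget-$M$ masks on all parts. Let $a'$ be their product over the parts before $V_j$, let $h$ be the mask on $V_j$, and let $a$ be their product over the later parts. For a sign vector $z$ on $V\setminus V_j$, put $G^z=\nabla_j(\Delta az)$. Then*
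$$\mathbb E_a\max_z\mathbb E_{a'}\|\nabla_j(\Delta a'az)-G^z\|_1=O(B^{-1/4}),\tag{7}$$
$$\mathbb E\max_z\sum_{v\in V_j}(h_v-1)|G_v^z|=O(B^{-1/4}).\tag{8}$$

*Proof.* Let $M'=\sqrt B\,s$. Consider a random $\bar a\ge0$ on $V\setminus V_j$ such that the pairs $(a_u,\bar a_u)$ are independent, $\mathbb E[\bar a_u\mid a_u]=a_u$, and $\mathrm{Var}(\bar a_u)\le1/(M'd_u)$.

For $v\in V_j$ put $W_v=(|\Delta|\bar a)(v)$, where $|\Delta|$ is the entrywise absolute value. Then $\mathbb EW_v\le2d_v$. Expanding in the independent centered variables $\bar a_u-1$ and using the definition of $\mathcal K$ gives
$$\mathrm{Var}(W_v)=\sum_{f\ni v,\ |f|\ge2}|\Delta|(f)^2\prod_{u\in f\setminus\{v\}}\mathrm{Var}(\bar a_u)\le\frac{4d_v}{\sqrt B}\sum_{f\ni v}|\Delta|(f)=O\Big(\frac{d_v^2}{\sqrt B}\Big).$$
So $\tau_v=\mathbb E[(W_v-\mathbb EW_v)^2\mid a]^{1/2}$ satisfies $\sum_v\mathbb E\tau_v=O(B^{-1/4})$.

Let $\bar G^z=\nabla_j(\Delta\bar az)$. Given $a$, its mean is $G^z$, and any two products $\bar a(e)$ and $\bar a(e')$ have nonnegative covariance. Therefore, for every $z$,
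$$\mathrm{Var}(\bar G_v^z\mid a)\le\mathrm{Var}(W_v\mid a)\le\tau_v^2.$$
Taking $\bar a=a'a$ proves (7).

For (8), obtain $\bar a$ by thinning $a$ independently down to budget $M'$ on every part other than $V_j$. This thinning is used only in the analysis. Put $H_v^z=\min(|\bar G_v^z|,2d_v)$. The truncation changes $|\bar G_v^z|$ by at most $|W_v-\mathbb EW_v|$, so
$$\big|\,|G_v^z|-\mathbb E[H_v^z\mid a]\,\big|\le2\tau_v.$$
Since $h$ is independent of $(a,\bar a)$ and $\mathbb E|h_v-1|\le2$, Jensen's inequality bounds the left side of (8) by
$$\mathbb E\max_z\sum_v(h_v-1)H_v^z+4\sum_v\mathbb E\tau_v.$$

Condition on $\bar a$, and let $\ell$ be the size of its support in $V\setminus V_j$. There are at most $2^\ell$ distinct vectors $H^z$. For each of them, the summands are independent, centered and at most $2/M$, with total variance at most $16/M$. Use $\exp(x)\le1+x+x^2$ for $x\le1$. The exponential moment bound then shows that the expected maximum is at most $\ell/\lambda+16\lambda/M$ for any $0<\lambda\le M/2$. Now $\mathbb E\ell\le4kM'$, so $\lambda=\sqrt{MM'}/2$ gives $O(\sqrt{M'/M})=O(B^{-1/4})$. □

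*Proof of Proposition 3.5.* We induct on $k$. One measurement suffices for $k=1$. For $k\ge2$, we learn $X\psi$ with expected error $O(B^{-1/4})$ using $(B\log n)^{O(1)}$ operations. Taking $B$ to be a large power of $\gamma^{-1}\log n$ and summing over the scales then finishes the proof.

Given $Z\in\mathcal K$, let $\Delta=X\psi-Z$. The first two steps find a sign vector $y$ with
$$\mathbb E\langle\Delta,y\rangle\ge\|\Delta\|_\square-O(B^{-1/4}).\tag{9}$$

*Step 1: learning a sample.* Draw budget-$M$ masks $a^{(1)},\dots,a^{(k)}$, one on each part, with product $a$. Apply Lemma 3.6. Its lists give $J=O(B^{k+1})$ known maps $g:V_i\to V_{i'}$, with $i\ne i'$ depending on $g$, such that every edge in the support of $\hat\psi$ satisfies $e_{i'}=g(e_i)$ for some $g$. Assign each such edge to one of these maps. This writes $Xa\hat\psi=\sum_gX_g$.

Deleting coordinate $i'$ turns $X_g$ into a tensor of order $k-1$. A measurement of that tensor is a measurement of $X$ with a modified $\phi$ and at most $(k-1)^2+k\le k^2$ masks. Restoring the coordinate does not increase the cut norm of any tensor, because $z_vz_{g(v)}\in[-1,1]$. Apply the induction hypothesis to each $X_g$ with accuracy $1/(BJ)$, and add the results. Since $\mathbb E\|Xa\|_1\le1$, we obtain $\hat Y$ with
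$$\mathbb E\|\hat Y-X\psi a\|_\square=O(1/B).$$
Let $x$ be a sign vector maximizing $\langle\hat Y-Za,x\rangle$. By Jensen's inequality,
$$\mathbb E\langle\Delta a,x\rangle\ge\mathbb E\|\Delta a\|_\square-O(1/B)\ge\|\Delta\|_\square-O(1/B).$$

*Step 2: removing the masks.* For $j=1,\dots,k$ we replace the signs $x$ on $V_j$ by new signs $y$. Write $a^{>j}=\prod_{i>j}a^{(i)}$ and
$$F_j=\langle\Delta a^{>j},(y_{\le j},x_{>j})\rangle.$$
Thus $F_0=\langle\Delta a,x\rangle$ and $F_k=\langle\Delta,y\rangle$.

At stage $j$, let $z=(y_{<j},x_{>j})$ and $G=\nabla_j(\Delta a^{>j}z)$. Draw fresh budget-$M$ masks on the earlier parts, with product $a'$. Apply Lemma 3.6 to $a'a^{>j}$ to get a new $\hat\psi$. Measure $\nabla_j(Xa'a^{>j}\hat\psi z)$ and subtract the known vector $\nabla_j(Za'a^{>j}z)$. By Lemma 3.6 and (7), the result $\hat G$ satisfies $\mathbb E\|\hat G-G\|_1=O(B^{-1/4})$.

Set $y=\mathrm{sign}(\hat G)$ on $V_j$. Then
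$$F_j\ge\|G\|_1-2\|\hat G-G\|_1,\qquad F_{j-1}\le\sum_{v\in V_j}a_v^{(j)}|G_v|.$$
The vector $z$ depends on $a^{(j)}$, but (8) is uniform in $z$. Hence $\mathbb EF_j\ge\mathbb EF_{j-1}-O(B^{-1/4})$, which proves (9).

*Step 3: from witnesses to an approximation.* We use the standard regret bound for follow-the-regularized-leader with entropy [Shalev-Shwartz, 2012]. On a compact convex subset of a simplex with $N$ coordinates, against any $R$ linear payoffs with coefficients in $[-1,1]$, its regret is $O(\sqrt{R\log N})$. With one slack coordinate, $\mathcal K$ is such a set, with $N=n^k+1$.

In round $i$ the algorithm proposes $Z_i\in\mathcal K$. We run Steps 1 and 2 with fresh masks and give it the payoff $Z\mapsto\langle Z,y^{(i)}\rangle$. Since $X\psi\in\mathcal K$,
$$\sum_{i\le R}\langle X\psi-Z_i,y^{(i)}\rangle=O(\sqrt{R\log n}).$$
Take $R=\lceil B\log n\rceil$. By (9) and convexity, the average of the $Z_i$ has expected cut distance $O(B^{-1/4})$ from $X\psi$. □

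### 3.3 Removing Adaptivity

It remains to prepare in advance for masks and measurements that will be requested later.

*Proof of Theorem 3.2.* It suffices to learn $A^+$ within $\gamma/2$ with failure probability $\gamma/2$, and to treat $(-A)^+$ in the same way. We simulate Proposition 3.5 on $X=A^+$ with accuracy $\gamma^2/40$. Let $P$ be its number of operations. By Markov's inequality, a run with valid measurements has error above $\gamma/2$ with probability at most $\gamma/10$.

*Masks.* For each part $V_j$, draw $P$ independent uniform vectors $U\in[0,1]^{V_j}$. Each defines an *envelope* $\omega_v=\min(1/U_v,n)$, with $\mathbb E\omega_v=1+\ln n$. When a mask is requested, take an unused $U$ and return $a_v=\mathbf 1[U_v\le\rho_v]/\rho_v$. Whatever probabilities were requested, $a_v\le\omega_v$.

*Queries.* For every $j$ and every product $\omega$ of at most $k^2$ distinct envelopes, draw $P$ independent copies of the sketch of Lemma 3.3 on the parts other than $V_j$. Give each copy accuracy $\eta'$, chosen below, and failure probability $\gamma/(20nP)$. For each sketch vector $z$, query the restriction of $\omega z$ to $V\setminus V_j$, scaled into $[0,1]$. Up to a known factor, entry $v$ of the answer is a sketch value of the slice of $A\omega$ at $v$. The scaling magnifies errors by at most $(n/\gamma)^{O(1)}$.

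*Errors in the answers.* Round all answers to a randomly shifted grid, whose mesh is a large power of $\gamma/n$. If $C$ is larger still, then with probability $1-\gamma/10$ the result equals the rounding of the exact answers. We may therefore analyze rounded exact answers, each of which depends only on its own query and the shift. In particular, an unused $U$ or sketch is independent of everything read so far.

*Measurements.* Suppose $\nabla_j(A^+a\phi)$ is requested, and let $\omega$ be the product of the envelopes of the masks in $a$. Then
$$A^+a\phi=(A\omega)^+\cdot(a\phi/\omega),\qquad|a\phi/\omega|\le1.$$
Apply an unused sketch to each slice, with the positive and the negative part of $a\phi/\omega$. With probability $1-\gamma/10$, every request is answered with $\ell_1$ error at most $2\eta'\|A\omega\|_1+1/(3P)$, where the last term covers the rounding.

There are $P^{O(1)}$ products $\omega$, and each has $\mathbb E\|A\omega\|_1\le(1+\ln n)^{k^2}$. By Markov's inequality, with probability $1-\gamma/10$ all these norms are at most some $Q=(\gamma^{-1}\log n)^{O(1)}$. Choose $\eta'=1/(6PQ)$, so that all errors are at most $1/P$.

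Compare the simulation with a run in which any invalid measurement is replaced by the exact value. That run satisfies the hypotheses of Proposition 3.5, and the two agree outside the three failure events above. The total failure probability is at most $4\gamma/10$, and the number of queries is $(\gamma^{-1}\log n)^{O(1)}$.

For the last assertion, use $(A_j\omega)^+\chi_j$ in place of $(A\omega)^+$. This adds error at most $\|(A_j\chi_j-A)\omega\|_1$. After enlarging $Q$ by a constant factor, the same Markov bound gives $\|A_j\omega\|_1\le Q$ and bounds the added error by $Q(\gamma/\log n)^C\le1/(3P)$. □

### 3.4 Learning the Optimal Strategy

Let $v_t:[0,1]\to[-1,1]$ be the defender's continuous payoff at target $t$, and let $\mathcal V(\mathbf p)=\sum_tD^{\mathbf p}(t)v_t(p_t)$. Define $\hat{\mathcal V}$ in the same way from $\hat D$.

**Corollary 3.8.** *With probability at least $1-\delta$, the predictor of Theorem 3.1 has the following property for all payoffs and all compact $\mathcal P\subseteq[0,1]^n$ at once: every maximizer of $\hat{\mathcal V}$ over $\mathcal P$ is $2\epsilon$-optimal. If the $v_t$ are affine, every strategy played during learning has utility at least $\mathcal V(\mathbf q)-(L+2)\alpha$.*

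*Proof.* The first claim follows from $|\hat{\mathcal V}(\mathbf p)-\mathcal V(\mathbf p)|\le\|\hat D^{\mathbf p}-D^{\mathbf p}\|_1\le\epsilon$. For the second, differentiating along the segment from $\mathbf q$ to a played strategy $\mathbf p$ gives $\|D^{\mathbf p}-D^{\mathbf q}\|_1\le L\alpha$. Affine payoffs with values in $[-1,1]$ are 2-Lipschitz. □

## 4 Lower Bounds

The following learners may play any strategies in $[0,1]^n$. All attackers have $w=1$, and $\mathbf b=\mathbf 1$ except in part (c).

**Theorem 4.1.** *Suppose a learner plays $N$ strategies, sees $m$ attacks on each, and uniformly learns every population within $1/100$ with probability at least $2/3$.*

*(a) If the strategies are drawn in advance, then $N=\Omega(\log n)$, however large $m$ is.*

*(b) If the learner is deterministic and is given each $D^{\mathbf p}$ exactly in place of samples, then $N>n/2-1$, even with adaptivity.*

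*(c) If two targets may have $b_t=0$, then $N\log(m+1)=\Omega(n)$, even with adaptivity and randomization.*

By part (b), no condition on the strategies alone, such as the separation condition of Haghtalab et al., can certify a short list for all populations.

*Proof.* Let $g(x)=1/(1+\exp(-x))$, so $g(1)-g(0)>0.23$. A *pair type* has $c_t=0$ on two targets and $c_t=-\infty$ elsewhere.

(a) We use the superposition technique of Do Ba et al. [2010]. Assume $n$ is even. Identify each perfect matching between two fixed halves of the targets with the uniform population on its pair types. A greedy choice gives a family $\mathcal F$ of $2^{\Omega(n\log n)}$ matchings, any two sharing at most half their pairs.

Given two of them, choose a random $\mathbf p\in\{0,1\}^n$ that is constant on the pairs of the first. Some outcome splits at least a quarter of the pairs of the second. The first response is then uniform, and the second is at $\ell_1$ distance more than $0.1$ from uniform.

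Let $\eta=1/100$, and draw $\mu_1,\dots,\mu_R$ independently and uniformly from $\mathcal F$. Let $Y$ record the $nN$ numbers $\sum_i\eta^iD_{\mu_i}^{\mathbf p}(t)$, over the listed strategies, rounded to multiples of $\beta\eta^R$.

From $Y$ and $\mu_1,\dots,\mu_{j-1}$ we can compute, within $\beta$ per entry, the listed responses of the population proportional to $\sum_{i\ge j}\eta^i\mu_i$. Choose $\beta$ small in terms of $n$, $N$ and $m$ only. We can then simulate the learner on that population with success probability at least $1/2$. A successful output is uniformly within $0.03$ of $D_{\mu_j}$, so it identifies $\mu_j$. Fano's inequality and the chain rule, conditioned on the list, give
$$R\big(\tfrac12\log|\mathcal F|-1\big)\le nN\log\frac2{\beta\eta^R}.$$
Divide by $R$ and let $R\to\infty$.

(b) Suppose $N\le n/2-1$, and run the learner against the single type $\mathbf c=0$. Consider the polytope of vectors $\mathbf y\in[-1,1]^n$ orthogonal to $\mathbf 1$ and to $(\exp(-p_t))_t$ for each played $\mathbf p$. Any vertex $\mathbf y$ has at least $n/2$ coordinates equal to $\pm1$. The equal mixture of the two types with $\exp(c_t)=1\pm y_t$ gives the same answers as $\mathbf c=0$.

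Now take $\exp(-p_t)=\frac34(1+y_t/3)$, and let $\nu=\|\mathbf y\|_2^2/(3n)\in[1/6,1/3]$. The two responses to this strategy are at distance
$$\sum_t\frac{1+y_t/3}{n}\cdot\frac{\nu\,|y_t-\nu|}{1-\nu^2}\ge\frac1{27}.$$
No predictor is within $1/100$ of both.

(c) Call the two undeterred targets $+$ and $-$. For $\mathbf y\in\{\pm1\}^{n-2}$, take the uniform population on the pair types $\{t,y_t\}$. Then
$$D^{\mathbf p}(+)-D^{\mathbf p}(-)=\frac1{n-2}\sum_ty_tg(p_t).$$
If $\mathbf y$ and $\mathbf y'$ differ in at least a quarter of their coordinates, these quantities differ by more than $0.05$ for some $\mathbf p$. The learner can therefore identify a uniformly random member of a code of size $2^{\Omega(n)}$.

If the labels $+$ and $-$ are merged, the attacks on a given strategy have a law that does not depend on $\mathbf y$. Given that merged record, the number of attacks on $+$ is a sufficient statistic. Each strategy thus reveals at most $\log(m+1)$ bits, and Fano's inequality finishes the proof. □

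## 5 Discussion

Passing from one attacker to an arbitrary population raises the number of non-adaptive strategies from three to $(\log n)^{\Theta(1)}$ at any sufficiently small fixed accuracy. The reason a few strategies suffice also changes. For one attacker they identify the parameters. For a population they leave almost all parameters undetermined, yet still fix every prediction up to $\epsilon$. With coverage read as price, Theorem 3.1 gives the same guarantee for mixed logit demand: polylogarithmically many small price experiments predict market shares over a whole bounded range of prices.

Our construction is not a field procedure. It relies on small perturbations, many attacks per strategy, and an exhaustive search in Step 1 of Proposition 3.5. Three questions remain open. Is the true number of non-adaptive strategies $O(\log n)$, with the accuracy affecting only the constant factor? Can adaptivity beat the logarithmic lower bound? And can polylogarithmically many strategies be decoded in polynomial time?
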